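# Error estimates without structural assumptions for parabolic control by several point and boundary actuators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study box-constrained tracking on the whole space-time cylinder for the heat equation in a convex polytope, with finitely many time-dependent controls and a Tikhonov parameter $\alpha\ge0$. The controls may act through point sources, Dirichlet profiles of positive Sobolev regularity, and smooth volume profiles, in any linearly independent combination. Nothing is assumed about the solution, so singular arcs are allowed. We prove that the optimal control depends Lipschitz continuously in $L^1$ on initial values in $L^2$ and targets in $W^{1,1}(I,L^2)$, uniformly in $\alpha$. For regular data it has bounded variation, and the exact worst-case order of the $L^1$ regularization error is $\alpha$, $\alpha|\log\alpha|$ or $\sqrt\alpha$, depending on the actuators. For the same data, implicit Euler with uniform steps and linear elements approximates the control in $L^1$ with first order in time, up to a logarithm. This holds uniformly in $\alpha\ge0$ if the space grid is fine enough relative to the time step.

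## 1 Introduction

This article concerns the approximation of the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|y(u)-y_d\|^2_{L^2(I,L^2(\Omega))}+\frac\alpha2\|u\|^2_{L^2(I)}\tag{$\mathbb P_\alpha$}$$

for small $\alpha\ge 0$, and above all for $\alpha=0$. The state $y(u)$ solves the heat equation, the control $u=(u_1,\dots,u_D)$ depends on time only, and $U_{\rm ad}$ is a box.

The usual error estimates for the control in $(\mathbb P_0)$ require information about the unknown solution. The most common hypothesis is the measure condition $\operatorname{meas}\{|\psi|\le\epsilon\}\le C\epsilon^\kappa$ for the switching function $\psi$. It may be combined with a source condition or replaced by a growth condition, see [DH12], [WW11], [vD18], [CMR19], [FJ26]. Under measure conditions, von Daniels and Hinze [vDH17] obtain the $L^1$ bound

$$C\big(\alpha+h^2+k^2\max(1,\alpha^{\kappa/2-1})\big)^\kappa$$

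for one actuator in $H^1_0(\Omega)$ and a Petrov–Galerkin scheme with time step $k$ and mesh size $h$. For ordinary differential equations, Felgenhauer [Fel16] treats a prescribed bang-singular-bang structure. Such hypotheses can rarely be checked from the data. Without them, the general theory gives convergence of the regularized controls with no rate, and the order $o(\sqrt\alpha)$ for the states [vD18, Theorem 6].

Point and boundary actuators are already delicate for fixed $\alpha>0$. For one point source, Leykekhman and Vexler prove $L^2$ errors of order $k+h^2$ in two dimensions [LV13] and $k^{1/2}+h$ in three [LV16], up to logarithms and with constants depending on $\alpha$.

Our aim is an error theory that needs no hypothesis on the solution and covers several interacting actuators of these kinds. We prove that the problem is Lipschitz well-posed in $L^1$ and that, for regular data, the control has bounded variation (Theorem 11). For regular data and finitely many actuators of one type, the $L^1$ control errors are as follows.

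| actuators | regularization error (sharp) | discretization error (up to logarithms) |
|---|---|---|
| volume profiles in $H^1_0(\Omega)$ | $\sqrt\alpha$ | $k+h^2$ |
| point sources, $d=2$ | $\alpha\lvert\log\alpha\rvert$ | $k+h^2$ |
| point sources, $d=3$ | $\alpha$ | $k+h$ |
| Dirichlet profiles in $H^{1/2}(\partial\Omega)$ | $\alpha$ | $k+h$ |

The last column is uniform in $\alpha\ge0$. It refers to implicit Euler with uniform steps and $h^2\le c_0k$. Mixed families and discontinuous boundary profiles are covered too, with a lower power of $h$ and, for mixed families, a stronger coupling. Where the estimate of [vDH17] applies with $\kappa$ close to one, it has higher order in $\alpha$ and $k$ than the first line.

Everything follows from one $L^1$ estimate, Theorem 9. It is modelled on the contraction property of Brezis and Strauss [BS73] for scalar elliptic equations. Here, however, the optimality system couples nonlocal operators of different orders. We factorize it at high frequencies and treat the scalar factors by the theory of Stieltjes functions [SSV12]. The coupling is handled by a norm built from lengths of projection paths. Norms adapted to a family of hyperplanes go back to Dupuis and Ishii [DI91], and the finite length of projection paths is a result of Güntürk and Thao [GT19].

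Section 2 contains the continuous theory and Section 3 the discretization. In Section 4 we show that the regularization rates are sharp and that the condition on the interaction of the actuators cannot be dropped.

## 2 The continuous optimal control problem

### 2.1 Problem setting and basic properties

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope and $I=(0,T)$. The space $H=L^2(\Omega)$ has norm $\|\cdot\|$, and its inner product $(\cdot,\cdot)$ is extended *bilinearly* to complex functions. Let $A=-\Delta$ with $\operatorname{dom}A=H^2(\Omega)\cap H^1_0(\Omega)$, and let $S=A^{-1}$. We write $\lambda_n$ for the eigenvalues of $A$ and $v_n$ for the coefficients of $v$ in an orthonormal eigenbasis.

We describe an actuator by the steady state $\gamma_i\in H$ that a unit control produces. With $\gamma\cdot u=\sum_i\gamma_iu_i$, the state equation is

$$S\partial_ty+y=\gamma\cdot u,\qquad y(0)=y_0\in H.\tag{1}$$

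It is solved coefficientwise and has a unique solution $y(u)\in L^2(I,H)$ for $u\in L^2(I,\mathbb R^D)$. Three types of actuators are of particular interest.

- **(P)** A point source at $x_i\in\Omega$, with $(\gamma_i,v)=(Sv)(x_i)$ for $v\in H$.
- **(B)** A Dirichlet profile $\phi_i$, with harmonic extension $\gamma_i$ given by $(\gamma_i,v)=-(\phi_i,\partial_\nu Sv)_{\partial\Omega}$.
- **(V)** A volume profile $g_i$, with $\gamma_i=Sg_i$.

Put $\langle\zeta\rangle=1+|\zeta|$ and

$$\Sigma=\{\zeta:|\arg(\zeta+\lambda_1/2)|<3\pi/4\},\qquad \Sigma_2=\{(\zeta,\zeta')\in\Sigma^2:\tfrac12\langle\zeta\rangle<\langle\zeta'\rangle<2\langle\zeta\rangle\}.$$

For $\zeta\in\Sigma$ and $\lambda\ge\lambda_1$ we have $|\lambda+\zeta|\asymp\lambda+|\zeta|$. Hence $E(\zeta)=(1+\zeta S)^{-1}$ satisfies $\|E(\zeta)\|+\langle\zeta\rangle\|SE(\zeta)\|\le C$. We define the symmetric matrix

$$W_{ij}(\zeta,\zeta')=(E(\zeta)\gamma_i,E(\zeta')\gamma_j).$$

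**Assumption 1.** There are *orders* $\theta_i\in(0,1]$, a number $\delta>0$ and an invertible real matrix $G$ such that

1. $\|E(\zeta)\gamma_i\|\asymp\langle\zeta\rangle^{-\theta_i}$ on $\Sigma$,
2. $|W_{ij}-G_{ij}W_{ii}|\le C\langle\zeta\rangle^{-2\theta_i-\delta}$ on $\Sigma_2$.

This assumption involves only the actuators and is in force throughout Sections 2 and 3. We write $\theta_-=\min\theta_i$ and $\theta_+=\max\theta_i$.

**Lemma 2.** *Consider any finite family made up of*

- *sources (P) at distinct points,*
- *linearly independent profiles (B) in $H^\epsilon(\partial\Omega)$, $0<\epsilon\le\frac12$,*
- *linearly independent profiles (V) in $\operatorname{dom}A$.*

*Then Assumption 1 holds, with orders $1-d/4$, $1/4$ and $1$, respectively. If only type (V) occurs, profiles in $H^1_0(\Omega)$ suffice.*

*Proof.* Only large $s=|\zeta|^{1/2}$ matter, and then $\operatorname{Re}\sqrt\zeta\ge cs$. The first condition need only be checked for real $\zeta$.

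*Type (P).* Up to $O(e^{-cs})$ in $H$, the function $E(\zeta)\gamma_i$ is the fundamental solution of $\zeta-\Delta$ with pole $x_i$, cut off to a small ball. Scaling gives the order $1-d/4$. For two different points, $W_{ij}=O(e^{-cs})$. If $j$ is of type (B), then $E(\zeta')\gamma_j$ is bounded in $H$ and annihilated by $\zeta'-\Delta$. Repeated use of Caccioppoli's inequality shows that on the ball it decays faster than any power of $s$. In both cases we can take $G_{ij}=G_{ji}=0$.

*Type (B).* Duality and $\|\partial_\nu v\|_{L^2(\partial\Omega)}^2\le C\|v\|_{H^1}\|v\|_{H^2}$ give

$$\|E(\zeta)\gamma_i\|\le Cs^{-1/2}\|\phi_i\|_{L^2(\partial\Omega)}.\tag{2}$$

First let $\phi_i$ be Lipschitz, and extend it to $\Omega$. Put $\rho=\operatorname{dist}(\cdot,\partial\Omega)$ and $f=e^{-\sqrt\zeta\rho}$. For $v\in H^1_0(\Omega)$,

$$\langle(\zeta-\Delta)(\phi_if),v\rangle=\int_\Omega\big(\zeta f\phi_iv+\nabla f\cdot\nabla(\phi_iv)\big)+\int_\Omega\nabla\phi_i\cdot(f\nabla v-v\nabla f).$$

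The domain splits into finitely many polytopes on which $\rho$ is affine and $(\zeta-\Delta)f=0$. After integration by parts, the first integral is supported on their interfaces $F$. We have $|\nabla f|=s|f|$ and

$$\|f\|+\|f\|_{L^2(F)}\le Cs^{-1/2},\qquad\|v\|_{L^2(F)}\le Cs^{-1/2}(\|\nabla v\|+s\|v\|).$$

Thus both integrals are bounded by $C\|\phi_i\|_{W^{1,\infty}}(\|\nabla v\|+s\|v\|)$. Coercivity yields $\|E(\zeta)\gamma_i-\phi_if\|\le Cs^{-1}\|\phi_i\|_{W^{1,\infty}}$. By the coarea formula,

$$W_{ij}=\frac{(\phi_i,\phi_j)_{\partial\Omega}}{\sqrt\zeta+\sqrt{\zeta'}}+O\big(s^{-3/2}\|\phi_i\|_{W^{1,\infty}}\|\phi_j\|_{W^{1,\infty}}\big).$$

For a profile in $H^\epsilon$, mollification at scale $r$ causes an $L^2$ error $O(r^\epsilon)$ and gives a Lipschitz norm $O(r^{-2})$. With $r=s^{-1/10}$ and (2), the expansion holds with remainder $O(s^{-1-\epsilon/10})$. The order is therefore $1/4$, and $G_{ij}=(\phi_i,\phi_j)_{\partial\Omega}/(\phi_i,\phi_i)_{\partial\Omega}$.

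*Type (V).* We have $\zeta E(\zeta)\gamma_i=g_i-E(\zeta)g_i=g_i+O(s^{-1})$. This gives the order $1$ and $G_{ij}=(g_i,g_j)/\|g_i\|^2$ within this type. If $g_i\in\operatorname{dom}A$ and $j$ is of another type, then

$$\zeta\zeta'W_{ij}=\big(Ag_i,(1-E(\zeta))(1-E(\zeta'))\gamma_j\big)=(Ag_i,\gamma_j)+O(\langle\zeta\rangle^{-\theta_j}).$$

We take $G_{ij}=(Ag_i,\gamma_j)/\|g_i\|^2$ and $G_{ji}=0$. Altogether, $G$ is block triangular with invertible diagonal blocks. ∎

The admissible set is $U_{\rm ad}=\{u:a\le u\le b\}$ with bounds $a\le b$ in $L^\infty(I,\mathbb R^D)$. As $G$ is invertible, the $\gamma_i$ are linearly independent and $u\mapsto y(u)$ is injective. Hence $(\mathbb P_\alpha)$ has a unique solution $\bar u_\alpha$, with state $\bar y_\alpha$, for every $\alpha\ge0$. It is standard [vD18, Theorem 6] that $\bar u_\alpha\to\bar u_0$ in $L^2(I)$ as $\alpha\to0$, and

$$\|\bar y_\alpha-\bar y_0\|^2_{L^2(I,H)}\le\alpha(\bar u_0,\bar u_0-\bar u_\alpha)_{L^2(I)}.\tag{3}$$

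Let $Z=\{Sv+\gamma\cdot c:v\in H,\ c\in\mathbb R^D\}$, with the quotient Hilbert norm. For convergence rates we use the following regularity.

**Assumption 3.** $y_0\in Z$, $\ y_d\in W^{2,1}(I,H)\cap W^{1,1}(I,Z)$, and $a,b\in BV(I,\mathbb R^D)$.

This is weaker than the data regularity in [vDH17].

### 2.2 The optimality system as a convolution equation

We treat continuous and discrete time together. Put $\mathbb T_0=\mathbb R$. For $0<k\le\frac12$, put $\mathbb T_k=k\mathbb Z$, with mass $k$ at each point. The norm of $L^1(\mathbb T_k)$ is $\|\cdot\|_1$, and $\|v\|_{BV}=\|v\|_1+\operatorname{Var}v$. Frequencies range over $|\xi|\le\pi/k$, and we set

$$\zeta_0(\xi)=i\xi,\qquad\zeta_k(\xi)=(1-e^{-ik\xi})/k.$$

Then $|\zeta_k|\asymp|\xi|$ and $2\operatorname{Re}\zeta_k=k|\zeta_k|^2$. No constant below depends on $k$.

Let $n$ be a $C^1$ symbol, periodic if $k>0$, with values in the dual of a Hilbert space. Denote its Fourier multiplier by $\operatorname{Op}(n)$. We write

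$$n\prec\Lambda\langle\xi\rangle^\beta\quad\text{if}\quad\|n(\xi)\|+\langle\xi\rangle\|n'(\xi)\|\le C\Lambda\langle\xi\rangle^\beta.$$

Fix a smooth $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. The functions $\chi_0=\chi(|\zeta_k|)$ and $\chi_l=\chi(2^{-l}|\zeta_k|)-\chi(2^{1-l}|\zeta_k|)$, $l\ge1$, form a partition of unity. They vanish for $2^l>4/k$.

**Lemma 4.** *If $n\prec\Lambda\langle\xi\rangle^\beta$, the kernel of $\operatorname{Op}(\chi_ln)$ has $L^1$ norm at most $C\Lambda2^{l\beta}$, and*

$$\|\operatorname{Op}(\chi_ln)v\|_1\le C\Lambda2^{l\beta}\min\big(\|v\|_1,\,2^{-l}\|v\|_{BV}\big).$$

*Proof.* For $\tau\ge k/4$, the Cauchy–Schwarz inequality on $|t|\le\tau$ and on $|t|>\tau$, together with Plancherel's theorem, gives

$$\|f\|_1\le C\big(\tau^{1/2}\|\hat f\|_2+\tau^{-1/2}\|\hat f'\|_2\big).\tag{4}$$

Apply this with $\tau=2^{-l}$ to $\hat f=\chi_ln$ and, for $l\ge1$, to $\hat f=\chi_ln/\zeta_k$. ∎

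For a holomorphic function $N$ on $\Sigma_2$, put $N^k(\xi)=N(\zeta_k,\overline{\zeta_k})$. A polydisc of radius $c\langle\xi\rangle$ about this point lies in $\Sigma_2$. By Cauchy's estimate,

$$\|N\|\le\Lambda\langle\zeta\rangle^\beta\quad\Longrightarrow\quad N^k\prec\Lambda\langle\xi\rangle^\beta.\tag{5}$$

For $k>0$, the bound on the left is needed only for $|\zeta|\le C/k$.

From now on, $N=(N_i)$ denotes the functionals $N_iv=(E(\zeta)\gamma_i,E(\zeta')v)$. Since $N_i\gamma_j=W_{ij}$, Assumption 1 gives

$$\|N_i\|_{H^*}\le C\langle\zeta\rangle^{-\theta_i},\qquad\|N_iS\|_{H^*}\le C\langle\zeta\rangle^{-1-\theta_i},\qquad\|N_i\|_{Z^*}\le C\langle\zeta\rangle^{-2\theta_i}.\tag{6}$$

The operator $K=\operatorname{Op}(W^k)$ plays the role of the reduced Hessian.

**Lemma 5 (Factorization).** *The indices split into clusters, with representatives $i^*$, such that*

$$K=K_*(\Gamma+R),\qquad K_*=\operatorname{diag}(\operatorname{Op}\mu_i),\qquad\mu_i=\|E(\zeta_k)\gamma_{i^*}\|^2.$$

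*Here $\mu_i^{\pm1}\prec\langle\xi\rangle^{\mp2\theta_i}$, and $R$ has a symbol $\prec\langle\xi\rangle^{-\delta}$. The matrix $\Gamma$ is independent of $k$ and block triangular with respect to the clusters. Its diagonal blocks are symmetric positive definite.*

*Proof.* If $\theta_j>\theta_i$, then $G_{ij}=0$ by the Cauchy–Schwarz inequality. If $\theta_i=\theta_j$, then

$$G_{ij}W_{ii}-G_{ji}W_{jj}=O(\langle\zeta\rangle^{-2\theta_i-\delta}).$$

Letting $\zeta=\zeta'\to+\infty$ shows that $G_{ij}$ and $G_{ji}$ both vanish or have a positive quotient. Join $i$ and $j$ in the second case, and take the connected components as clusters.

There are then $c_i>0$ with $W_{ii}=c_iW_{i^*i^*}+O(\langle\zeta\rangle^{-2\theta_i-\delta})$. With $\Gamma_{ij}=c_iG_{ij}$, we get $W_{ij}=\Gamma_{ij}W_{i^*i^*}$ up to the same remainder, and (5) gives the factorization. Ordering the clusters by $\theta_i$ makes $\Gamma$ block triangular. Its diagonal blocks are invertible limits of Gram matrices. ∎

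The optimality system is of second order in time, a familiar fact [NPS09]. This allows a reflection at $T$. For $y_d\in W^{1,1}(I,H)$ define $z=z^0+Sz^1$ by

$$(z^0,z^1)=(y_d,\partial_ty_d)\ \text{ on }I,\qquad z^0=z^1=e^t(y_d(0)-y_0)\ \text{ for }t<0.$$

Set $u=a=b=0$ for $t<0$. Extend $u,z^0,z^1$ to functions that are odd about $T$, and put $[a,b](T+t)=[-b,-a](T-t)$. We write $P_{[a,b]}$ for the projection onto the box.

**Lemma 6.** *Let $k=0$ and $\psi_\alpha=\operatorname{Op}(N^0)z-K\bar u_\alpha$. For every $\alpha>0$, almost everywhere on $\mathbb R$,*

$$\bar u_\alpha=P_{[a,b]}(\psi_\alpha/\alpha),\qquad\bar u_0=P_{[a,b]}(\bar u_0+\psi_0/\alpha).\tag{7}$$

*Proof.* The negative gradient of the tracking term at $u$ has components $(\gamma_i,q)$, where

$$-S\partial_tq+q=\eta:=y_d-y(u),\qquad q(T)=0.$$

Extend $\eta$ by $z^0$ to $t<0$, and extend $q$ by its equation. Then $q-S^2\partial_t^2q=z-\gamma\cdot u$ holds coefficientwise on $(-\infty,T)$. Since $q(T)=0$, the odd extension solves this equation on $\mathbb R$. Thus $\hat q=E(i\xi)E(-i\xi)(\hat z-\gamma\cdot\hat u)$, and (7) is the usual optimality condition on $I$. It holds on $(T,2T)$ by symmetry and is trivial elsewhere. ∎

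To compare two projection formulae, we use

$$P_{[a,b]}(x)-P_{[\tilde a,\tilde b]}(\tilde x)=V_0(x-\tilde x)+e,\qquad|e|\le|a-\tilde a|+|b-\tilde b|.\tag{8}$$

Here $V_0$ is the diagonal matrix of difference quotients of $P_{[a,b]}$. Its entries lie in $[0,1]$ and vanish where $a=b$.

### 2.3 An $L^1$ estimate

We prepare the estimate with one lemma on the scalar factors and one on the matrix factor.

**Lemma 7.** *Let $\mu$ be one of the symbols $\mu_i$.*

1. *For $\epsilon>0$, $\operatorname{Op}(\mu/(\mu+\epsilon))$ is convolution with a nonnegative measure of mass at most one.*
2. *If $k=0$, every $f\in W^{2,1}(\mathbb R)$ has the form $\operatorname{Op}(\mu)r$ with $\|r\|_1\le C(\|f\|_1+\|f''\|_1)$.*

*Proof.* With $\sigma=|\zeta_k|^2$ we have

$$\mu=\sum_n\frac{\gamma_{i^*,n}^2}{1+(k\lambda_n^{-1}+\lambda_n^{-2})\sigma}.$$

This is a Stieltjes function of $\sigma$, that is, it has the form $c+\int_{[0,\infty)}(s+\sigma)^{-1}d\nu(s)$ with $c\ge0$ and $\nu\ge0$. By [SSV12, Theorems 6.2 and 7.3], a nonzero function is a Stieltjes function exactly if its reciprocal has the form

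$$c'+c''\sigma+\int_{(0,\infty)}\frac{\sigma}{s+\sigma}\,d\tilde\nu(s),\qquad c',c''\ge0,\quad\tilde\nu\ge0,\quad\int\frac{d\tilde\nu}{1+s}<\infty.\tag{9}$$

Thus $1/\mu$ and $1+\epsilon/\mu$ have the form (9), and $\mu/(\mu+\epsilon)$ is a Stieltjes function. Its value at zero is less than one.

For $s>0$, the symbol $(s+\sigma)^{-1}$ belongs to the resolvent of the negative second derivative or second difference. Its kernel is nonnegative with mass $1/s$. This proves the first claim. The second follows from (9) and

$$\|\operatorname{Op}(\sigma/(s+\sigma))f\|_1\le\min(2\|f\|_1,\|f''\|_1/s).\qquad∎$$

**Lemma 8.** *Let $\Gamma$ be a symmetric positive definite matrix. There is a norm $\Phi$ such that*

$$\Phi(x-\Gamma Vx)\le\Phi(x)-\sum_i\sqrt{\Gamma_{ii}}\,|V_ix_i|$$

*for all $x$ and all diagonal $V\ge0$ with $\sum_iV_i\Gamma_{ii}\le1$.*

*Proof.* In this proof, $|x|^2=x^\top\Gamma^{-1}x$. The orthogonal projection onto $\{x_i=0\}$ is $P_ix=x-(x_i/\Gamma_{ii})\Gamma e_i$. A *path* is a finite sequence with $x^l=P_{i_l}x^{l-1}$. We show by induction on the number $p$ of different projections in a path that

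$$\sum_{l=1}^L|x^l-x^{l-1}|\le C_p|x^0|,\qquad|x^L-x^0|^2\le C_p(|x^0|^2-|x^L|^2).\tag{10}$$

The case $p=0$ is trivial. In the induction step we may subtract the component of $x^0$ fixed by all $p$ projections. The path then lies in the span of their normals. Cut it into consecutive shortest *rounds* containing all $p$ projections, and a remainder containing fewer.

Consider a round from $x$ to $x'$. Before its last step it uses only $p-1$ projections. So its length is at most $(C_{p-1}+1)|x|$, and all its points have squared distance at most $C(|x|^2-|x'|^2)$ from $x$. The round meets each of the $p$ hyperplanes. Since $x$ lies in the span of their normals, it follows that $|x|^2\le C(|x|^2-|x'|^2)$.

Each round therefore contracts by a fixed factor, and a geometric series gives the first inequality in (10). The second follows from $|x^L-x^0|\le2|x^0|$ and the estimate for the first round.

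Let $\Phi(x)$ be the supremum of the lengths of paths starting at $x$. It is finite and a supremum of seminorms. By construction,

$$\Phi(P_ix)\le\Phi(x)-|x_i|/\sqrt{\Gamma_{ii}},$$

where $|x_i|$ is the ordinary absolute value. In particular, $\Phi$ is a norm. With $\tau_i=V_i\Gamma_{ii}$ we have $x-\Gamma Vx=(1-\sum\tau_i)x+\sum\tau_iP_ix$, and convexity proves the claim. ∎

The point of the next theorem is that its constant does not depend on $V$.

**Theorem 9.** *Let $0\le k\le\frac12$. Let $V\ge0$ be a bounded measurable diagonal matrix function on $\mathbb T_k$ that vanishes outside $[-1,2T+1]$. If $w,r,e\in L^1(\mathbb T_k,\mathbb R^D)$ satisfy*

$$w=V(K_*r-Kw)+e,$$

*then $\|w\|_1\le C(\|r\|_1+\|e\|_1)$. The constant depends only on $\Omega$, $T$ and the actuators.*

*Proof.* By Lemma 4, $K_*$ and $R$ are bounded on $L^1$. Replacing $w$ by $w-e$ and $r$ by $r-(\Gamma+R)e$, we may assume $e=0$.

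*Step 1: the principal part.* Suppose that $w=VK_*(r-\Gamma w)$, and at first that there is only one cluster, with symbol $\mu$. Put $\psi=K_*(r-\Gamma w)$. Then

$$\psi=\operatorname{Op}\Big(\frac{\mu}{\mu+\epsilon}\Big)(\psi-\epsilon\Gamma V\psi+\epsilon r).$$

For small $\epsilon>0$, Lemmas 7 and 8 give

$$\int\Phi(\psi)\le\int\Phi(\psi)-\epsilon\sum_i\sqrt{\Gamma_{ii}}\,\|w_i\|_1+\epsilon\int\Phi(r).$$

Hence $\|w\|_1\le C_0\|r\|_1$. For several clusters we apply this to one diagonal block after another, including the components already estimated in $r$.

*Step 2: high frequencies.* Split $R=R'+R''$, where $R''$ contains the dyadic pieces $l\le L$. By Lemma 4 we can fix $L$ so that $\|R'\|_{L^1\to L^1}\le1/(2C_0)$. Step 1 shows that

$$w=VK_*\big(r-(\Gamma+R')w\big)\quad\Longrightarrow\quad\|w\|_1\le2C_0\|r\|_1.\tag{11}$$

By the substitution used to remove $e$, the operators $1+tVK_*(\Gamma+R')$, $0\le t\le1$, are uniformly bounded below on $L^1$. By the method of continuity they are invertible. So the equation in (11) is solvable for every $r$.

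*Step 3: low frequencies.* Let $w$ be as in the theorem, and let $w^0$ solve the equation in (11) with the same $r$. Then $w^1=w-w^0$ satisfies

$$w^1=V(f-Kw^1),\qquad f=-K_*R''w^0.$$

Since $\hat f$ has bounded support, $\|\langle\xi\rangle\hat f\|_2\le C\|r\|_1$.

We first note that $w^1\in L^2$. Indeed, write $K=K'+K''$, where $K''$ has bounded frequency support and $VK'$ has norm at most $\frac12$ on $L^1$ and on $L^2$. Then $(1+VK')w^1\in L^1\cap L^2$, and the Neumann series converges in both spaces.

As $V\ge0$, we obtain $\int w^1\cdot Kw^1\le\int w^1\cdot f$. Moreover, $W^k\ge c\langle\xi\rangle^{-2}$, because $\|E(\zeta)v\|\ge c\langle\zeta\rangle^{-1}\|v\|$ and the $\gamma_i$ are linearly independent. Therefore

$$\|\langle\xi\rangle^{-1}\hat w^1\|_2\le C\|r\|_1.$$

On the support of $w^1$, the function $t$ agrees with a fixed smooth function of compact support. Multiplication by that function is bounded in the norm $\|\langle\xi\rangle\hat v\|_2$ by the product rule, hence also in the dual norm. So the last estimate holds for $(\hat w^1)'$ as well.

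Now (4) with $\tau=1$ gives $\|R''w^1\|_1\le C\|r\|_1$, and thus $\|R''w\|_1\le C\|r\|_1$. Finally, apply (11) to $w$ with $r-R''w$ in place of $r$. ∎

### 2.4 Well-posedness and bounded variation

To use Theorem 9, we have to write the data term in the form $K_*r$.

**Lemma 10.** *Let $k=0$. If $v\in L^1(\mathbb R,Z)$ or $v\in BV(\mathbb R,H)$, then $\operatorname{Op}(N^0)v=K_*r$, and $\|r\|_1$ is bounded by a constant times the respective norm of $v$.*

*Proof.* For $v=\gamma\cdot c$ take $r=(\Gamma+R)c$. It remains to treat $Av\in L^1(\mathbb R,H)$ and $v\in BV(\mathbb R,H)$.

If $\theta_i<1$, then (6) gives $N_i^0S/\mu_i\prec\langle\xi\rangle^{\theta_i-1}$ and $N_i^0/\mu_i\prec\langle\xi\rangle^{\theta_i}$ in $H^*$. In both cases the bounds of Lemma 4 are summable.

If $\theta_i=1$, Assumption 1 implies $g=A\gamma_i\in H$. We have

$$f:=\operatorname{Op}(N_i^0)v=\sum_n\gamma_{i,n}\,\tfrac{\lambda_n}2e^{-\lambda_n|\cdot|}*v_n.$$

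Hence $\|f\|_1\le\|\gamma_i\|\|v\|_{L^1(H)}$ and

$$\|f''\|_1\le\sum_n|g_n|\min(2\lambda_n\|v_n\|_1,\operatorname{Var}v_n)\le\|g\|\min\big(2\|Av\|_{L^1(H)},\operatorname{Var}v\big).$$

The second part of Lemma 7 finishes the proof. ∎

**Theorem 11.** *Under Assumption 1, the following holds with constants independent of $\alpha\ge0$.*

1. *Consider two sets of data with initial values in $H$, targets in $W^{1,1}(I,H)$ and bounds in $L^\infty$. Their optimal controls satisfy*
$$\|\bar u_\alpha-\tilde u_\alpha\|_{L^1(I)}\le C\big(\|y_0-\tilde y_0\|+\|y_d-\tilde y_d\|_{W^{1,1}(I,H)}+\|a-\tilde a\|_{L^1(I)}+\|b-\tilde b\|_{L^1(I)}\big).$$
*Here $C$ depends only on $\Omega$, $T$ and the actuators.*
2. *If Assumption 3 holds, then $\|\bar u_\alpha\|_{BV}\le C$.*

*Proof.* It suffices to treat $\alpha>0$ and then let $\alpha\to0$. By (7) and (8), the difference $w=\bar u_\alpha-\tilde u_\alpha$ solves

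$$w=V\big(\operatorname{Op}(N^0)(z-\tilde z)-Kw\big)+e.$$

The data norms in the first claim control $z^0-\tilde z^0$ in $BV(\mathbb R,H)$, $S(z^1-\tilde z^1)$ in $L^1(\mathbb R,Z)$, and $e$ in $L^1$. Lemma 10 and Theorem 9 prove that claim.

Under Assumption 3 we have $z\in BV(\mathbb R,Z)$. The translate $\bar u_\alpha(\cdot+\tau)$ satisfies (7) with translated $z,a,b$. For $|\tau|\le1$, the same argument gives

$$\|\bar u_\alpha(\cdot+\tau)-\bar u_\alpha\|_1\le C|\tau|\big(\|z\|_{BV(\mathbb R,Z)}+\|a\|_{BV}+\|b\|_{BV}\big).\qquad∎$$

The kind of observation matters here. With terminal observation, a boundary control can switch between its bounds infinitely often [Chr25].

### 2.5 Tikhonov regularization

For $0<\alpha\le\frac12$ put

$$\ell(\alpha)=\begin{cases}\alpha&\text{if }\theta_+<\frac12,\\ \alpha|\log\alpha|&\text{if }\theta_+=\frac12,\\ \alpha^{1/(2\theta_+)}&\text{if }\theta_+>\frac12,\end{cases}$$

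and let $\ell(0)=0$.

**Theorem 12.** *Under Assumptions 1 and 3,*

$$\|\bar u_\alpha-\bar u_0\|_{L^1(I)}\le C\ell(\alpha),\qquad\|\bar y_\alpha-\bar y_0\|_{L^2(I,H)}\le C\sqrt{\alpha\,\ell(\alpha)}.$$

*Proof.* By (7) and (8), $w=\bar u_\alpha-\bar u_0$ satisfies $w=V(-\alpha\bar u_0-Kw)$ with $0\le V\le1/\alpha$. Split $\bar u_0=u^{\rm lo}+u^{\rm hi}$, where $u^{\rm lo}$ contains the dyadic pieces $l\le L$. Theorem 11 and Lemma 4 give

$$\|u^{\rm hi}\|_1\le C2^{-L},\qquad u^{\rm lo}=K_*r,\qquad\|r\|_1\le C\sum_{l\le L}2^{l(2\theta_+-1)}.$$

Theorem 9 with $e=-\alpha Vu^{\rm hi}$ yields $\|w\|_1\le C(\alpha\|r\|_1+2^{-L})$. Choose $2^{-L}\asymp\alpha^{1/(2\theta_+)}$. The estimate for the state follows from (3). ∎

## 3 The discretized problem

### 3.1 Discretization of the optimal control problem

Assumptions 1 and 3 hold throughout this section. Let $k=T/M\le\frac12$, $t_m=mk$ and $I_m=(t_{m-1},t_m)$. Let $X_h$ be the continuous piecewise linear functions on a shape-regular, quasi-uniform triangulation with mesh size $h\le\frac12$, and put $X_{h0}=X_h\cap H^1_0(\Omega)$. The Galerkin solution operator $S_h:H\to X_{h0}$ is self-adjoint and satisfies

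$$0\le S_h\le\lambda_1^{-1},\qquad\|S-S_h\|\le Ch^2.$$

**Assumption 13.** The discrete actuators $\gamma_{ih}\in X_h$ satisfy $\|\gamma_i-\gamma_{ih}\|\le Ch^{2\theta_i}$.

For the improved estimate in Section 3.3 we also need

$$\|A^{-\theta_i}(\gamma_i-\gamma_{ih})\|\le Ch^{4\theta_i}|\log h|^{3/2}.\tag{12}$$

The *standard choice* for types (P) and (V) is the Galerkin solution in $X_{h0}$ of the stationary problem. For type (B) it is the discrete harmonic extension of $\phi_{ih}$, the $L^2(\partial\Omega)$ projection of $\phi_i$ onto the traces of $X_h$.

**Lemma 14.** *The standard choice satisfies Assumption 13. It satisfies (12) for type (P), and for type (B) if $\phi_i\in H^{1/2}(\partial\Omega)$.*

*Proof.* Type (V) is clear. For type (P), the bound $\|\gamma_i-\gamma_{ih}\|\le Ch^{2-d/2}$ is classical [Cas85]. Further, $(\gamma_i-\gamma_{ih},v)=(Sv-S_hv)(x_i)$. On a fixed ball $B\Subset\Omega$ about $x_i$, the interior estimate of [SW77] reads

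$$|(Sv-S_hv)(x_i)|\le C|\log h|\inf_{v_h\in X_h}\|Sv-v_h\|_{L^\infty(B)}+C\|Sv-S_hv\|.$$

For $v\in H^1_0(\Omega)$ we have $Sv\in H^3(B)$. This space embeds into $W^{2,6}(B)$ if $d=3$, and into $W^{2,p}(B)$ with constant $C\sqrt p$ if $d=2$. Taking $p\asymp|\log h|$ in the second case, we get

$$\|A^{-1/2}(\gamma_i-\gamma_{ih})\|\le Ch^{3-d/2}|\log h|^{3/2}.$$

This is (12) for $d=2$. For $d=3$, interpolate with the $L^2$ bound.

For type (B) it suffices to prove $\|\gamma_i-\gamma_{ih}\|\le Ch^{1/2+s}\|\phi_i\|_{H^s(\partial\Omega)}$ for $s\in\{0,\frac12\}$. Let $\tilde\gamma$ be the harmonic extension of $\phi_{ih}$. The Aubin–Nitsche argument, followed by an inverse estimate or the stability of the projection, gives

$$\|\tilde\gamma-\gamma_{ih}\|\le Ch\|\phi_{ih}\|_{H^{1/2}(\partial\Omega)}\le Ch^{1/2+s}\|\phi_i\|_{H^s(\partial\Omega)}.$$

Next, $(\gamma_i-\tilde\gamma,v)=-(\phi_i-\phi_{ih},\partial_\nu Sv)_{\partial\Omega}$. On the boundary $\nabla Sv=(\partial_\nu Sv)\nu$, and normals at nearby points are uniformly far from opposite. Nearby differences of $\partial_\nu Sv$ are thus bounded by a constant times those of $\nabla Sv$. Hence $\|\partial_\nu Sv\|_{H^{1/2}(\partial\Omega)}\le C\|v\|$, and the orthogonality of the projection gives the same bound for $\gamma_i-\tilde\gamma$. ∎

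Discrete controls take a constant value $u_m\in[a_m,b_m]$ on $I_m$, where $a_m,b_m$ are the means of the bounds. The discrete state equals $y_m$ on $I_m$, where

$$S_h\frac{y_m-y_{m-1}}k+y_m=\gamma_h\cdot u_m,\qquad m=1,\dots,M.\tag{13}$$

For the standard choice, this is the usual implicit Euler finite element scheme. Problem $(\mathbb P_{\alpha,kh})$ is to minimize the functional of $(\mathbb P_\alpha)$ over these controls and states.

For small $h$ the $\gamma_{ih}$ are linearly independent. There is then a unique solution $\bar u_{\alpha,kh}$ for every $\alpha\ge0$, and $\bar u_{\alpha,kh}\to\bar u_{0,kh}$ as $\alpha\to0$.

We attach the index $m$ to the lattice point $t_{m-1}$. Discrete controls and bounds are extended to $\mathbb T_k$ as in Section 2.2, with the value zero at $T$, and the extended bounds are called $a_k,b_k$. Let $N_h$ be defined like $N$, with $\gamma_{ih}$ and $E_h(\zeta)=(1+\zeta S_h)^{-1}$. Finally, let $\Pi$ sample the right limits of a $BV$ function on $\mathbb T_k$. Then

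$$\|\Pi v\|_1\le\|v\|_1+k\operatorname{Var}v,\qquad\operatorname{Var}\Pi v\le\operatorname{Var}v.\tag{14}$$

**Lemma 15.** *There are lattice functions $z_k^0,z_k^1$ such that for $\alpha>0$*

$$\bar u_{\alpha,kh}=P_{[a_k,b_k]}(\psi_{kh}/\alpha),\qquad\psi_{kh}=\operatorname{Op}(N_h^k)(z_k^0+S_hz_k^1-\gamma_h\cdot\bar u_{\alpha,kh}).$$

*They are uniformly bounded in $BV(\mathbb T_k,Z)$ and $BV(\mathbb T_k,H)$, respectively, and*

$$\|z_k^0-\Pi z^0\|_{L^1(Z)}+\|z_k^1-\Pi z^1\|_{L^1(H)}+\|a_k-\Pi a\|_1+\|b_k-\Pi b\|_1\le Ck.\tag{15}$$

*Proof.* Let $y_{d,m}$ be the mean of $y_d$ on $I_m$, and let $y_{d,0}=y_d(0)$. Put $\eta_m=y_{d,m}-y_m$ for $m\ge0$ and $\eta_m=e^{t_m}\eta_0$ for $m<0$. The negative gradient of the tracking term has components $(\gamma_{ih},q_m)$, where

$$S_h\frac{q_m-q_{m+1}}k+q_m=\eta_m,\qquad q_{M+1}=0.$$

Write $\bar\partial$ for the backward difference quotient. Define $(z_k^0,z_k^1)$ as $(y_{d,m},\bar\partial y_{d,m})$ for $1\le m\le M$ and as $(\eta_m,\bar\partial\eta_m)$ for $m\le0$. Applying $1+S_h\bar\partial$ gives, for $m\le M$,

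$$q_m-(kS_h+S_h^2)\frac{q_{m+1}-2q_m+q_{m-1}}{k^2}=(z_k^0+S_hz_k^1-\gamma_h\cdot u)_m.$$

After odd reflection about $M+1$ this holds for all $m$, which proves the formula for $\psi_{kh}$.

At a lattice point $t$, the values of $z_k^0,z_k^1,a_k,b_k$ are averages or one-sided values of $z^0,z^1,a,b$ in $[t-2k,t+2k]$. There is only a bounded number of exceptional points, and the values at these are bounded. This gives (15). The $BV$ bounds follow from (14) and the lattice inequality $\operatorname{Var}v\le2\|v\|_1/k$. ∎

### 3.2 Robust error estimates

From here on, $K$ and $K_*$ act on $\mathbb T_k$. By Lemma 4 and (6),

$$\|\operatorname{Op}(1/\mu_i)\|_{L^1\to L^1}\le Ck^{-2\theta_i},\qquad\|K_*^{-1}\operatorname{Op}(N^k)\|_{L^1(Z)\to L^1}\le C|\log k|.\tag{16}$$

We start with the consistency error in time.

**Lemma 16.** *For $v\in BV(\mathbb R,Z)$,*

$$\big\|K_*^{-1}\big(\operatorname{Op}(N^k)\Pi v-\Pi\operatorname{Op}(N^0)v\big)\big\|_1\le Ck|\log k|\,\|v\|_{BV}.$$

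*Proof.* Normalize $\|v\|_{BV}=1$. With a small fixed $c_1>0$, put $\varphi(\xi)=\chi(k|\xi|/c_1)$, $v^{\rm lo}=\operatorname{Op}(\varphi)v$ and $v^{\rm hi}=v-v^{\rm lo}$.

We have $|\zeta_k-i\xi|\le k\xi^2/2$ and $|\partial_\xi\zeta_k-i|\le k|\xi|$. Cauchy's estimates for the first two derivatives of $N_i$ therefore give

$$\varphi(\xi/2)\,(N_i^k-N_i^0)/\mu_i\prec k\langle\xi\rangle\quad\text{in }Z^*.$$

The spectrum of $v^{\rm lo}$ lies inside $(-\pi/k,\pi/k)$, so sampling causes no aliasing. The contribution of $v^{\rm lo}$ is thus this lattice multiplier applied to $\Pi v^{\rm lo}$. By Lemma 4 it is at most $Ck|\log k|$.

Next, $\|v^{\rm hi}\|_1+k\operatorname{Var}v^{\rm hi}\le Ck$. By (14) and (16), the term $\operatorname{Op}(N^k)\Pi v^{\rm hi}$ contributes at most $Ck|\log k|$.

For $f=\operatorname{Op}(N_i^0)v^{\rm hi}$, summing Lemma 4 over $2^l\ge c/k$ gives $\|f\|_1+k\operatorname{Var}f\le Ck^{1+2\theta_i}$. By (14) and (16), $\Pi f$ contributes at most $Ck$. ∎

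**Theorem 17.** *Let Assumptions 1, 3 and 13 hold. There is $c_0\in(0,1]$ such that, whenever*

$$h^{2\theta_-}\le c_0k^{\theta_+},\tag{17}$$

*we have for all $\alpha\ge0$*

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(I)}\le C(k+h^{2\theta_-})|\log k|.$$

*The constants $c_0$ and $C$ do not depend on $\alpha$, $k$ or $h$.*

*Proof.* It again suffices to consider $\alpha>0$. Put $w=\bar u_{\alpha,kh}-\Pi\bar u_\alpha$, $z_k=z_k^0+Sz_k^1$ and $\bar v=z-\gamma\cdot\bar u_\alpha$. By Theorem 11, $\bar v$ is bounded in $BV(\mathbb R,Z)$ uniformly in $\alpha$. Take right limits in (7) and compare with Lemma 15 by means of (8). This gives

$$w=V(f_1+f_2+f_3-Kw)+e,\qquad\|e\|_1\le Ck,$$

where

$$\begin{aligned}f_1&=\psi_{kh}-\operatorname{Op}(N^k)(z_k-\gamma\cdot\bar u_{\alpha,kh}),\\ f_2&=\operatorname{Op}(N^k)(z_k-\Pi z),\\ f_3&=\operatorname{Op}(N^k)\Pi\bar v-\Pi\operatorname{Op}(N^0)\bar v.\end{aligned}$$

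Theorem 9, together with (15), (16) and Lemma 16, yields

$$\|w\|_1\le Ck|\log k|+C\|K_*^{-1}f_1\|_1.\tag{18}$$

The term $f_1$ is a sum of multipliers applied to $z_k^0$, $z_k^1$ and $\bar u_{\alpha,kh}$. Their symbols are given by the expressions

$$Q_i=(E_h(\zeta)\gamma_{ih},E_h(\zeta')v_h)-(E(\zeta)\gamma_i,E(\zeta')v),$$

where $(v,v_h)$ is one of

$$(Sg,Sg),\quad(Sg,S_hg),\quad(\gamma_j,\gamma_j),\quad(\gamma_j,\gamma_{jh}),\qquad\|g\|\le1.$$

Put $\vartheta=1$ in the first two cases and $\vartheta=\theta_j$ in the others. Then $\|E(\zeta)v\|\le C\langle\zeta\rangle^{-\vartheta}$ and $\|v-v_h\|\le Ch^{2\vartheta}$.

We only need $|\zeta|\le C/k$, and there (17) implies $h^2\langle\zeta\rangle\le C$. In particular, $\|Ev_h\|\le C\langle\zeta\rangle^{-\vartheta}$. The identity $E_h-E=\zeta E_h(S-S_h)E$ now gives

$$\|(E_h-E)v_h\|\le Ch^2\langle\zeta\rangle^{1-\vartheta},\qquad\|E_hv_h-Ev\|\le Ch^{2\vartheta}.\tag{19}$$

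Applying this to both factors of $Q_i$, we obtain

$$\langle\zeta\rangle^{2\theta_i}|Q_i|\le C\big((h^2\langle\zeta\rangle)^{\theta_i}+(h^2\langle\zeta\rangle)^\vartheta\big)\langle\zeta\rangle^{\theta_i-\vartheta}\le Ch^{2\theta_-}\langle\zeta\rangle^{\theta_+}.\tag{20}$$

Write $\bar u_{\alpha,kh}=\Pi\bar u_\alpha+w$. We use (5) and Lemma 4, with the $BV$ norm for $z_k^0,z_k^1,\Pi\bar u_\alpha$ and the $L^1$ norm for $w$. Since $\theta_+\le1$,

$$\|K_*^{-1}f_1\|_1\le Ch^{2\theta_-}|\log k|+Ch^{2\theta_-}k^{-\theta_+}\|w\|_1.$$

For small $c_0$, the last term is absorbed in (18). The claim follows from

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(I)}\le\|w\|_1+k\operatorname{Var}\bar u_\alpha.\qquad∎$$

### 3.3 Improved estimates for point and boundary actuators

For rough actuators of equal order, duality doubles the power of $h$.

**Theorem 18.** *In the setting of Theorem 17, let all actuators have the same order $\theta\le\frac12$ and satisfy (12). Then, for all $\alpha\ge0$,*

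$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(I)}\le C\big(k+h^{4\theta}|\log h|^2\big)|\log k|.$$

*Proof.* Abbreviate $E=E(\zeta)$ and $E'=E(\zeta')$. In both factors of $Q_i$ insert the decomposition

$$E_hv_h=Ev+E(v_h-v)+(E_h-E)v_h.$$

By (19) and $\vartheta\ge\theta$,

$$|Q_i|\le Ch^2\langle\zeta\rangle^{1-2\theta}+Ch^{4\theta}+|(\gamma_{ih}-\gamma_i,EE'v)|+|(v_h-v,EE'\gamma_i)|.$$

Let $f$ be $EE'v$ or $EE'\gamma_i$. Its spectral part above $\lambda$ has norm at most $2\|E(\lambda)f\|\le C\lambda^{-\theta}$. Splitting the spectrum at $h^{-2}$, we get $f=f^{\rm lo}+f^{\rm hi}$ with

$$\|A^\theta f^{\rm lo}\|\le C|\log h|^{1/2},\qquad\|f^{\rm hi}\|\le Ch^{2\theta}.$$

By (12), Assumption 13 and $\|S-S_h\|\le Ch^{4\theta}$, both inner products are at most $Ch^{4\theta}|\log h|^2$. As $2\theta\le1$, it follows that

$$\langle\zeta\rangle^{2\theta}|Q_i|\le Ch^{4\theta}|\log h|^2\langle\zeta\rangle.$$

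In the proof of Theorem 17, use this bound for the three $BV$ functions and keep (20) for $w$. ∎

**Corollary 19.** *In the setting of Theorem 17 and for $0\le\alpha\le\frac12$,*

$$\|\bar u_0-\bar u_{\alpha,kh}\|_{L^1(I)}+\|\bar u_0-\bar u_{\alpha,kh}\|^2_{L^2(I)}\le C\big(\ell(\alpha)+(k+h^{2\theta_-})|\log k|\big).$$

*In the setting of Theorem 18, $h^{2\theta_-}$ may be replaced by $h^{4\theta}|\log h|^2$.*

*Proof.* Add the estimate of Theorem 12, and use that the controls are uniformly bounded. ∎

With Lemmas 2 and 14, this proves the upper bounds in the table of the introduction. The following couplings give a total error of order $k$ up to logarithms, where $c$ is a sufficiently small constant. The choice $\alpha=0$ is always permitted.

| actuators | space grid | regularization |
|---|---|---|
| (V) | $h^2=ck$ | $\alpha\le k^2$ |
| (P), $d=2$ | $h^2=ck$ | $\alpha\le k$ |
| (P) with $d=3$, (B) in $H^{1/2}$, or both | $h=ck$ | $\alpha\le k$ |
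| any family from Lemma 2 | $h^{1/2}=ck$ | $\alpha\le k^2$ |

We do not claim that the powers of $h$ or the logarithms in the discretization error are optimal.

## 4 Examples

We close with two analytical examples. Measure time backwards from $T$. By the reflection in Lemma 6, the diagonal entry $K_{ii}$ for $k=0$ then acts on $I$ as the integral operator $\mathcal K$ with kernel $\sum_n\gamma_{i,n}^2\mathcal G_n(\tau,s)$, where

$$\mathcal G_n(\tau,s)=\frac{\lambda_n}2\big(e^{-\lambda_n|\tau-s|}-e^{-\lambda_n(\tau+s)}\big).$$

These kernels are symmetric and satisfy

$$0\le\mathcal G_n\le\lambda_n^2\min(\tau,s)e^{-\lambda_n|\tau-s|},\qquad\int_0^\infty\mathcal G_n(\tau,s)\,ds\le1.\tag{21}$$

**Theorem 20.** *For every family satisfying Assumption 1 there are time-independent data satisfying Assumption 3 such that $\|\bar u_\alpha-\bar u_0\|_{L^1(I)}\ge c\,\ell(\alpha)$ for small $\alpha$.*

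*Proof.* Choose $i$ with $\theta_i=\theta_+$. Take $y_0=y_d=\gamma_i$ and $[a_i,b_i]=[-1,1]$, and let all other bounds be zero. Then $\bar u_{0,i}=1$.

The function $w=1-\bar u_{\alpha,i}$ is nonnegative, and (7) gives $1-w=\min(1,\mathcal Kw/\alpha)$. Thus $\alpha\le\alpha w+\mathcal Kw$. For every bounded $\varphi\ge0$ it follows that

$$\alpha\int_I\varphi\le\|w\|_{L^1(I)}\,\|\alpha\varphi+\mathcal K\varphi\|_{L^\infty(I)}.$$

If $\theta_+<\frac12$, take $\varphi=1$.

If $\theta_+>\frac12$, take the indicator function of $(0,\epsilon)$ with $\epsilon=\ell(\alpha)$. By (21),

$$\mathcal K\varphi\le\sum_n\gamma_{i,n}^2\min(1,\lambda_n^2\epsilon^2)\le4\|E(1/\epsilon)\gamma_i\|^2\le C\alpha.$$

If $\theta_+=\frac12$, take $\varphi(s)=1/(s+\alpha)$, whose integral is comparable to $|\log\alpha|$. The explicit kernel gives

$$\int_0^\infty\mathcal G_n(\tau,s)\frac{ds}s\le C\lambda_n\min\big((\lambda_n\tau)^{1/2},(\lambda_n\tau)^{-1}\big).$$

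By Assumption 1, the sums of $\lambda_n\gamma_{i,n}^2$ over dyadic blocks of eigenvalues are uniformly bounded. Hence $\alpha\varphi+\mathcal K\varphi\le C$. In each case the claim follows. ∎

**Example 21.** *Two linearly independent actuators that satisfy only the first part of Assumption 1 can have an optimal control of infinite variation, even for constant data.*

Let $\gamma_1$ be of type (B), and let $\gamma_2$ have coefficients $\varsigma_n\gamma_{1,n}$ with signs $\varsigma_n$ to be chosen. Both actuators have order $1/4$. Take $\alpha=0$, $y_0=y_d=0$, $[a_1,b_1]=[-1,1]$ and $a_2=b_2=1$. In backward time, the first switching function is the continuous function

$$\psi(\tau)=-\int\big(\bar u_{0,1}(s)+\varsigma_n\big)\,d\pi_\tau(n,s),\qquad d\pi_\tau=\gamma_{1,n}^2\mathcal G_n(\tau,s)\,ds\ \text{ on }\mathbb N\times I.$$

Since $\gamma_1\notin H^1_0(\Omega)$, Fatou's lemma shows that the total mass $|\pi_\tau|$ satisfies $|\pi_\tau|/\tau\to\infty$ as $\tau\to0$. By (21), the sets $\{s>s_0\}$ and $\{n\le n_0\}$ have mass $O(\tau)$ for fixed $s_0>0$ and $n_0$. We can therefore choose $\tau_l\to0$ and disjoint finite sets $J_l\subset\mathbb N$ such that $J_l\times I$ carries at least the fraction $1-1/l$ of $\pi_{\tau_l}$. Put $\varsigma_n=(-1)^l$ on $J_l$ and $\varsigma_n=1$ elsewhere.

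If $\bar u_{0,1}$ had bounded variation, it would have an essential limit $c\in[-1,1]$ at $s=0$. Then

$$\psi(\tau_l)/|\pi_{\tau_l}|=-c-(-1)^l+o(1).$$

If $c>-1$, the control equals $-1$ near $\tau_l$ for large even $l$. If $c=-1$, it equals $1$ near $\tau_l$ for large odd $l$. Either case contradicts the value of the limit.
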